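# Global Robust Tracking Control of a Quadrotor UAV on SE(3) with Bounded Inputs and a Competitive Ultimate Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid tracking controller is constructed for a quadrotor whose positive thrust and moment are confined to a compact convex set, such as the set defined by limits on each rotor. The disturbances are only measurable and bounded, and the actuators are assumed able to exceed the worst-case force demand and disturbance moment simultaneously. The position and velocity errors are uniformly ultimately bounded from every initial state. Moreover, for each individual command and disturbance, the ultimate error is at most a fixed multiple of the ultimate position and heading error of any comparison flight. Such a flight may be planned with knowledge of all future disturbances. It must keep a prescribed, arbitrarily small margin from the input limits and satisfy stated rate and heading conditions. In particular, the errors vanish whenever a comparison flight tracks exactly. Near a smooth, strictly feasible flight, a small force disturbance of size $\delta$ leaves a position error $O(\delta^2)$, and this order is optimal under a fixed bound on the angular velocity.

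## I. INTRODUCTION

A quadrotor unmanned aerial vehicle (UAV) must rotate before it can oppose a lateral force, and its rotors limit how quickly it can do so. Its attainable tracking accuracy therefore depends on the actuators and on the time history of the disturbance.

Lee, Leok, and McClamroch [1] proved that a geometric controller on $\mathsf{SE(3)}$ makes the tracking errors uniformly ultimately bounded under bounded disturbances, with an adjustable bound. Their theorem restricts the initial errors, assumes that the commanded force never vanishes, and places no limits on the inputs. Their moment also uses two derivatives of a velocity-dependent attitude command, so it involves the unknown force disturbance and its derivative.

Constant disturbances have since been rejected by integral action [2] and by finite-time observers [3], which leave a residual error for time-varying disturbances. Prescribed error bounds are obtained in [4] under restrictions on the tilt, and practical tracking of arbitrary smooth commands with unidirectional thrust is studied in [5].

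Hybrid feedback gives global tracking [6], [7]. The closest result is that of Martins, Cardeira, and Oliveira [8], who prove global asymptotic and semi-global exponential stability under separate thrust and moment limits. Their robustness guarantee concerns sufficiently small perturbations. Saturated integrator chains with unmatched disturbances are treated in [9].

These works do not compare the resulting error with the best error attainable for the disturbance that actually occurs. Competitive control makes such a comparison, mainly for unconstrained linear systems with quadratic costs [10], [11].

In this paper, we obtain a competitive ultimate bound for the full nonlinear quadrotor model with coupled input limits. Under the actuator condition (5) below, the results are as follows.

- Ultimate boundedness holds globally, with no nonvanishing-force assumption and no measurement of the disturbances. For a thrust interval and a moment ball, condition (5) is also necessary.
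- One controller has, for every command and disturbance, an ultimate error within a constant factor of that of every flight satisfying the margin, rate, and heading conditions (12). This is the main result, Proposition 3. It gives global convergence to zero whenever such a flight tracks exactly, even if the disturbances are large, unknown, and time-varying.
- Near a smooth, strictly feasible flight, the same controller attains the error order $\delta^{4/(2-\alpha)}$ for force disturbances of small size $\delta$ and smoothness $\alpha\in[0,2)$, without knowing $\delta$ or $\alpha$. This order is optimal under a fixed bound on the angular velocity.

To our knowledge, no earlier quadrotor controller has a guarantee of the second or third kind. Several ingredients are classical. Giving the benchmark slightly fewer resources is customary in online algorithms [12]. The inputs are selected by extremal aiming [13], with a boundary layer as in [1]. The weighted error scales come from higher-order sliding modes [14], and the estimator uses a clipped form of Lepski's scale selection [15].

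The main result concerns ultimate errors. We do not claim the Lyapunov or exponential stability proved in [8]. The state is measured exactly, rotor dynamics are neglected, and the constants are not optimized.

Section II states the model. Sections III and IV treat attitude and position tracking, and Section V gives two examples. Proofs are collected in the Appendix.

## II. QUADROTOR DYNAMICS MODEL

We use the model of [1], with mass $m$, inertia matrix $J$, position $x$, velocity $v$, attitude $R\in\mathsf{SO(3)}$, body angular velocity $\Omega$, thrust $f$, and moment $M$:
$$\dot x=v,\qquad m\dot v=mge_3-fRe_3+\Delta_x,\tag{1}$$
$$\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M+\Delta_R.\tag{2}$$
Here $\hat ab=a\times b$, and $b_i=Re_i$ are the body axes. Units are fixed so that all quantities are dimensionless.

The position command $x_d(t)$ has a locally absolutely continuous derivative. The heading command $b_{1_d}(t)\in\mathsf S^2$ is $C^2$, with first and second derivatives bounded by $H$. The disturbances are unknown measurable functions of time. For known constants,
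$$\|mge_3-m\ddot x_d\|\le B,\qquad\|\Delta_x\|\le\delta_x,\qquad\|\Delta_R\|\le\delta_R.\tag{3}$$
The errors $e_x=x-x_d$ and $e_v=\dot e_x$ satisfy
$$m\ddot e_x=F-fb_3,\qquad F=mge_3-m\ddot x_d+\Delta_x.\tag{4}$$

The input $(f,M)$ must lie in a compact convex set $\mathcal U\subset(0,\infty)\times\mathbb R^3$, whose least thrust is denoted by $\underline f$. We assume throughout that there is $f_0$ with
$$f_0>B+\delta_x,\qquad(f_0,M)\in\operatorname{int}\mathcal U\quad\text{for all }\|M\|\le\delta_R.\tag{5}$$

For a set $\mathcal K$, let $\mathcal K_\eta$ consist of the centers of the closed $\eta$-balls contained in $\mathcal K$. It is convex when $\mathcal K$ is. Fix any *margin* $\eta\in(0,1)$ small enough that
$$f_0\ge B+\delta_x+\eta,\qquad(f_0,M)\in\mathcal U_\eta\quad\text{for all }\|M\|\le\delta_R.\tag{6}$$
Let $\mathcal U^0$ be the slice $f=f_0$ of $\mathcal U$. For $\mathcal K\subset\mathcal U$, let $\mathcal M(\mathcal K)$ be the set of moments occurring in $\mathcal K$. Let $\bar M$ be the radius of the largest ball about the origin in $\mathcal M(\mathcal U)$.

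The positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. Unless stated otherwise, they depend only on the data $m,J,\mathcal U,B,H,\delta_x,\delta_R,f_0,\eta$ and on design parameters fixed from these data. Relations involving measurable signals hold almost everywhere.

## III. ATTITUDE CONTROLLED FLIGHT MODE

### A. Attitude Tracking Errors

For a computed attitude and angular velocity $(R_c,\Omega_c)$, take from [1] the quantities
$$e_R=\tfrac12(R_c^TR-R^TR_c)^\vee,\quad e_\Omega=\Omega-R^TR_c\Omega_c,\quad E=\tfrac12(\operatorname{tr}[R^TR_c]I-R^TR_c),$$
where $\vee$ inverts the hat map. If $\dot R_c=R_c\hat\Omega_c$, then $\dot e_R=Ee_\Omega$. We also allow pairs $(R_c,\Omega_c)$ that do not obey this kinematic equation.

Let $N(y,y')=\|y\|^{1/2}+\|y'\|$, and define
$$Y_c=(Je_R,\,JEe_\Omega),\qquad d_c=N(R-R_c,\,\Omega-\Omega_c).\tag{7}$$
For another pair $(R_a,\Omega_a)$, the same formulas define $Y_a$ and $d_a$. For two vectors $y,y'$ of equal dimension, and $k=\eta/16$, set
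$$\sigma(y,y')=\|y'\|y'+ky,\qquad V(y,y')=\tfrac13\|y'\|^3+k\,y\cdot y'+\tfrac43\|ky\|^{3/2}.\tag{8}$$
The function $V$ is positive-definite (Appendix A).

### B. Attitude Tracking Controller

Choose a positive, continuous, nonincreasing function $\epsilon(t)$ with limit $\epsilon_\infty\ge0$. The choice $\epsilon_\infty=0$ is allowed. For a nonempty compact convex set $\mathcal K\subset\mathcal U$, let $\Pi_{\mathcal K}(\Sigma)$ be the point of $\mathcal K$ nearest to $-\Sigma/\epsilon(t)$. The attitude controller is
$$(f,M)=\Pi_{\mathcal K}\big(0,\sigma(Y_c)\big).\tag{9}$$

**Proposition 1 (Robustness of Attitude Tracking).** *On an interval starting at $t_0$, let $\dot R_a=R_a\hat\Omega_a$, with $\Omega_a$ locally absolutely continuous and $\|\Omega_a\|\le2/\eta$. Suppose that*
$$M_a:=J\dot\Omega_a+\Omega_a\times J\Omega_a-\Delta_R\in\mathcal M(\mathcal K)_{\eta/2},\tag{10}$$
*and that $N(R_c-R_a,\Omega_c-\Omega_a)\le\nu$ and $\epsilon\le\nu^2$ for a constant $\nu$. There are $c,C$ such that, if $\nu,d_a(t_0)\le c$, the controller (9) gives*
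$$d_a(t)\le C\max\{d_a(t_0)-c(t-t_0),\ \nu\}.\tag{11}$$

*Proof.* See Appendix B.

Thus an attitude motion that is known only approximately can be followed up to the moment limits, without knowledge of its acceleration.

## IV. POSITION CONTROLLED FLIGHT MODE

### A. Comparison Flights

A *comparison flight with margin $\eta$* is a solution of (1)–(2) on some interval $[t^*,\infty)$, marked by stars and subject to the same disturbances, such that
$$\begin{gathered}(f^*,M^*)\in\mathcal U_\eta,\qquad\|\Omega^*\|\le1/\eta,\qquad b_1^*\cdot b_{1_d}\ge\eta,\\ \|\Omega^*\times J\Omega^*\|\le\bar M-\delta_R-\eta.\end{gathered}\tag{12}$$
Its initial state is arbitrary. Its inputs need only be measurable and may depend on the entire future. The last condition limits the gyroscopic moment alone, so the total moment may still come within $\eta$ of saturation.

The ultimate error of this flight is
$$\mathcal E^*=\limsup_{t\to\infty}\big(\|e_x^*\|+(b_2^*\cdot b_{1_d})^2\big).\tag{13}$$
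The heading term is zero exactly when $b_1^*$ is the normalized projection of $b_{1_d}$ onto the plane normal to $b_3^*$, which is the heading objective of [1]. The controller is not given any comparison flight.

### B. Recovery from Large Errors

Let $\beta(u)=30u^2(1-u)^2$ on $[0,1]$ and $\beta=0$ elsewhere, so that $\int\beta=1$. Let $\chi(t)=\int_0^{t/T_a}\beta$. The parameters $T_a$ and $T\ge\max\{1,T_a\}$ are large, and $\theta_0$ is small. The *recovery stage* has two parts.

First, apply $(f,M)=\Pi_{\mathcal U^0}(0,J\Omega)$ until $\|\Omega\|\le\theta_0$. Call this time $t_0$, and set $R_c(t_0)=R(t_0)$.

Second, at each time $t_j=t_0+jT$, let $\bar b_j$ be the unit vector along $\sigma(me_x,me_v)$, or $e_3$ if that vector is zero. Choose $\|\xi_j\|\le\pi$ with $\exp(\hat\xi_j)R_c(t_j)e_3=\bar b_j$. On the period $[t_j,t_{j+1}]$, apply (9) with $\mathcal K=\mathcal U^0$ and
$$R_c(t)=\exp\big(\chi(t-t_j)\hat\xi_j\big)R_c(t_j),\qquad\hat\Omega_c=R_c^T\dot R_c.\tag{14}$$

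**Proposition 2 (Global Ultimate Boundedness).** *Assume (3) and (6). Choose $T_a$ and then $T$ sufficiently large, $\theta_0$ sufficiently small, and $\epsilon(0)\le\theta_0^8$. If the recovery stage is run indefinitely, then from every initial state $N(e_x,e_v)\le r_1$ after a finite time, where $r_1$ is a constant. This time and the transient are uniformly bounded for bounded initial values of $(e_x,e_v,\Omega)$. Also, $d_c\le C\theta_0$ for $t\ge t_0$, and $\limsup d_c^2\le C\epsilon_\infty$.*

*Proof.* See Appendix C.

For $\lambda\ge1$, the functions $\lambda^2x(t/\lambda)$ and $R(t/\lambda)$ solve (1)–(2) with the same forces and with moments divided by $\lambda^2$. Applying the controller in these variables gives $\limsup(\|e_x\|+\|e_v\|^2)\le C/\lambda^2$, with the same thrust and with moments $O(\lambda^2)$. Hence, when the moment is unrestricted, the arbitrarily small ultimate bound of [1] is obtained globally.

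Suppose that $\mathcal U=[\underline f,\bar f]\times\{\|M\|\le\bar M\}$ with $\underline f<\bar f$. Then (5) reads $\bar f>B+\delta_x$ and $\bar M>\delta_R$, and no deterministic controller can guarantee boundedness without it. To see this, choose the command and disturbance so that $F=(B+\delta_x)e_3$.

- If $\bar f\le B+\delta_x$ and $e_v(0)=e_3$, then $e_3\cdot e_v\ge1$ for all time.
- If $\bar M\le\delta_R$, the disturbance $\Delta_R=-M$ is admissible. Starting from $\Omega=0$ and $b_3=e_1$, it freezes the attitude, so $m\,e_1\cdot\ddot e_x\le-\underline f$.

### C. Position Tracking Controller

The complete controller follows recovery with an acquisition stage and a tracking stage. Both use an estimate of the required thrust axis.

*Estimator.* Let $\operatorname{sat}_r$ denote projection onto the ball of radius $r$ about the origin. Given vectors $z_h$ indexed by $h=1,\frac12,\frac14,\dots$, a threshold $K$, and $l\in\{1,2,3\}$, define
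$$S_l^K[z_h]=z_1+\sum_h\operatorname{sat}_{2Kh^l}(z_{h/2}-z_h).\tag{15}$$
For $t\ge1$ and $j=0,1,2$, let $F_j=\int_0^1u^j\beta(u)F(t-hu)\,du$. Since $F=m\dot e_v+fb_3$, integration by parts expresses $F_j$ through past measurements and inputs. Put
$$\begin{gathered}D=\max\{\|F_0\|\|F_2\|-\|F_1\|^2,\ \underline f^2/28\},\\ q_h=\frac{\|F_2\|F_0-\|F_1\|F_1}{D},\qquad q_h'=\frac{\|F_1\|F_0-\|F_0\|F_1}{hD}.\end{gathered}\tag{16}$$
The estimates of the axis and its rate are $q=S_2^{K_1}[q_h]$ and $q'=S_1^{K_1}[q_h']$. Both series converge uniformly, so $q,q'$ are bounded and continuous in time.

For $a\times b_{1_d}\ne0$, let $\mathcal R(a)\in\mathsf{SO(3)}$ have third column $a/\|a\|$ and first column the normalized projection of $b_{1_d}$ onto $a^\perp$. Let $\mathcal A(a,a')$ be the pair formed by $\mathcal R(a)$ and its body angular velocity when $\dot a=a'$, including the contribution of $\dot b_{1_d}$. Write $(R_e,\Omega_e)=\mathcal A(q,q')$.

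*Acquisition stage.* This stage starts at the first end of a recovery period at which $N(e_x,e_v)\le r_1$. Call that time $t'$, and let $t''=t'+T_a$. Apply (9) with $\mathcal K=\mathcal U$ and
$$\Omega_c=\chi(t-t')\Omega_e,\qquad\dot R_c=R_c\hat\Omega_c\qquad\text{on }[t',t''],\tag{17}$$
$$R_c=\exp\big((1-\chi(t-t''))\hat\xi\big)R_e,\qquad\Omega_c=\Omega_e-\dot\chi(t-t'')R_e^T\xi\qquad\text{on }[t'',t''+T_a].\tag{18}$$
The initial value in (17) and the vector $\xi$, with $\|\xi\|\le\pi$, are chosen to make $R_c$ continuous.

*Tracking stage.* After acquisition, initialize a scalar filter at $s=\dot s=0$ and apply
$$(R_c,\Omega_c)=\mathcal A(q+w,\ q'+\dot w),\tag{19}$$
$$\ddot s=\gamma-b_3\cdot F,\qquad\gamma=f/\|q+w\|,\tag{20}$$
$$(f,M)=\Pi_{\mathcal U}\big(\sigma(s,\dot s),\ V(Y_c)^{2/3}\sigma(Y_c)\big).\tag{21}$$
The filter needs no acceleration measurement, because $\dot s+mb_3\cdot e_v$ has derivative $\gamma-f+m\dot b_3\cdot e_v$. The weight $V^{2/3}$ lets thrust and moment share the input set although their errors have different scales.

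The tests and parameter choices below ensure $\|q\times b_{1_d}\|\ge\eta/2$ and $\|w\|\le\eta/4$. These bounds determine constants $\gamma_\pm>0$ with $\gamma\in[\gamma_-,\gamma_+]$.

The correction $w$ is generated in consecutive *epochs*. At the start $\tau$ of an epoch, compute
$$v_\tau=S_3^{K_2}\big[(e_x(\tau)-e_x(\tau-h))/h\big].$$
Let $L$ be the least number with $L\ge\epsilon(\tau)$ and
$$A:=\|e_x(\tau)\|+L\|v_\tau\|\le\rho\,\phi(L),\qquad\phi(L)=\min\{L^2,L^4\}.\tag{22}$$
The epoch consists of $2n$ slots of length $\ell=L/n$, starting at $\tau_i=\tau+i\ell$ for $0\le i<2n$. Set $u_i=-e_x(\tau)/L$ for $i<n$ and $u_i=0$ otherwise. In slot $i$,
$$w(t)=\frac{m}{\gamma_+\ell}\,\beta\Big(\frac{t-\tau_i}{\ell}\Big)\big(\bar v(\tau_i)-u_i\big),\qquad\bar v(t)=v_\tau-\frac1m\int_\tau^t\gamma w.\tag{23}$$

*Switching.* The controller starts in recovery. During acquisition or tracking, it restarts recovery as soon as
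$$N(e_x,e_v)\ge r_2,\quad\text{or}\quad\|q\times b_{1_d}\|\le\eta/2,\quad\text{or}\quad d_c+N(s,\dot s)\ge\theta.\tag{24}$$
The third test applies only during tracking.

**Proposition 3 (Global Robustness with a Competitive Ultimate Bound).** *Assume (3) and (6). Choose $T_a,T,K_1,n,\rho,\theta,K_2,\theta_0,r_1,r_2$ in this order, with $\rho,\theta,\theta_0$ sufficiently small and the others sufficiently large. Let $\epsilon(0)\le\theta_0^8$. For every initial state, command, and pair of disturbances, the following statements hold.*

*(i) The solution exists for all time, switching times do not accumulate, and $(f,M)\in\mathcal U$. The variables $(e_x,e_v,\Omega)$ are uniformly ultimately bounded.*

*(ii) For every comparison flight with margin $\eta$,*
$$\limsup_{t\to\infty}\big(\|e_x\|+\|e_v\|^2+\|R-R^*\|^2+\|\Omega-\Omega^*\|^4\big)\le C(\mathcal E^*+\epsilon_\infty).\tag{25}$$
*The constant $C$ is independent of the initial state, the command, the disturbances, and the comparison flight.*

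*Proof.* See Appendix D.

The squared heading error $(b_2\cdot b_{1_d})^2$ obeys a bound of the same form, by (13) and (25). If $\epsilon_\infty=0$ and some comparison flight has $\mathcal E^*=0$, all of these errors converge to zero from every initial state. The constant depends on $\eta$ and may be large, so (25) improves on (i) when $\mathcal E^*$ is small. The disturbances themselves need not be small.

### D. Size of the Ultimate Bound

Fix a command, a moment disturbance, and a force disturbance $\Delta_x^\circ$ with $\sup\|\Delta_x^\circ\|<\delta_x$. Suppose that the corresponding force $F^\circ$ in (4) has bounded first and second derivatives. Suppose also that a comparison flight with margin $2\eta$, marked by $\circ$, has zero position and heading errors on $[0,\infty)$. We call it a *smooth, strictly feasible flight*.

Now let $\Delta_x=\Delta_x^\circ+\Delta$. For $0\le\alpha<2$, the class $\mathcal D_\alpha(\delta)$ consists of the measurable functions $\Delta$ with
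$$\|\Delta(t)\|\le\delta,\qquad\|\Delta(t+r)-2\Delta(t)+\Delta(t-r)\|\le4\delta r^\alpha\quad(0<r\le t).\tag{26}$$
For $\alpha=0$, these are all the disturbances bounded by $\delta$.

**Proposition 4 (Optimal Order of the Ultimate Bound).** *Fix a smooth, strictly feasible flight, $\alpha\in[0,2)$, and $W>0$. There are $c,C$, which may also depend on these, such that the following statements hold for all sufficiently small $\delta$.*

*(i) For every $\Delta\in\mathcal D_\alpha(\delta)$ and every initial state, the controller of Proposition 3 with $\epsilon_\infty=0$ gives $\limsup\|e_x\|\le C\delta^{4/(2-\alpha)}$.*

*(ii) For some $\Delta\in\mathcal D_\alpha(\delta)$, every solution of (1)–(2) with inputs in $\mathcal U$ and $\limsup\|\Omega\|<W$ has $\limsup\|e_x\|\ge c\,\delta^{4/(2-\alpha)}$.*

*Proof.* See Appendix E.

Statement (ii) also covers inputs chosen with knowledge of the future. By Proposition 3(i), the proposed controller belongs to this class when $W$ is large enough. Thus, with fixed input limits and a fixed rate bound, no choice of gains can reduce the worst-case ultimate error arbitrarily.

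## V. EXAMPLES

These examples check the hypotheses analytically.

*Case I (individual rotor limits).* Suppose that each rotor thrust satisfies $0<f_{\min}\le f_i\le f_{\max}$. With the arm length $d$ and torque coefficient $c_{\tau f}$ of [1], each rotor thrust has the form
$$f_i=\frac f4\pm\frac{M_j}{2d}\pm\frac{M_3}{4c_{\tau f}},\qquad j\in\{1,2\}.$$
Hence $\mathcal U$ is a polytope, and (5) is equivalent to
$$f_{\max}-\mu\delta_R>\max\Big\{\frac{B+\delta_x}4,\ f_{\min}+\mu\delta_R\Big\},\qquad\mu^2=\frac1{4d^2}+\frac1{16c_{\tau f}^2}.$$
Under this inequality, Proposition 3 applies and every rotor stays within its limits.

*Case II (hovering).* Consider the hovering example of [1], with $m=4.34$ kg, $\Delta_x=[2.5,1.25,2]^T$ N, $\delta_x=4.34$ N, $\delta_R=2$ Nm, and $b_{1_d}=e_1$. For $g=9.81$ m/s², we have $B+\delta_x\approx46.915$ N and $\|F\|\approx44.66$ N. Restrict the inputs to
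$$44\ \mathrm N\le f\le47\ \mathrm N,\qquad\|M\|\le2.1\ \mathrm{Nm}.$$
Then (6) holds with $\eta=0.04$ and $f_0=46.958$. Hovering at the constant attitude $\mathcal R(F)$, with $M^*=-\Delta_R$, is a comparison flight with $\mathcal E^*=0$. For $\epsilon_\infty=0$, the position error therefore tends to zero from every initial state, for every measurable moment disturbance bounded by 2 Nm. The simulation in [1] reports a terminal error of 1.2 cm with unconstrained inputs.

## APPENDIX: PROPERTIES AND PROOFS

### A. Properties of the Controller Functions

*a) Input selection.* The point $u=\Pi_{\mathcal K}(\tilde\Sigma)$ minimizes $\tilde\Sigma\cdot u+\frac\epsilon2\|u\|^2$ over $\mathcal K$. Since $\mathcal U$ is bounded, every $u'\in\mathcal K$ and $\Sigma\in\mathbb R^4$ satisfy
$$\Sigma\cdot(u-u')\le C(\|\Sigma-\tilde\Sigma\|+\epsilon).\tag{27}$$
When choosing $u'$ below, we interpret the normalization of a zero vector as zero.

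*b) Lyapunov function.* Let $\zeta=ky/\|ky\|^{1/2}$, with $\zeta=0$ at $y=0$. Young's inequality gives $\|y'\|\|\zeta\|^2\le\frac16\|y'\|^3+\|\zeta\|^3$. Hence $cN^3\le V\le CN^3$.

The identity
$$(\|a\|a-\|b\|b)\cdot(a-b)=\tfrac12(\|a\|+\|b\|)\big(\|a-b\|^2+(\|a\|-\|b\|)^2\big),$$
with $a=y'$ and $b=-\zeta$, gives $\|y'+\zeta\|^2\le2\|\sigma\|$. Along a curve $(y,\dot y)$, using $4k=\eta/4$, we obtain
$$\dot V=\sigma\cdot\ddot y+k\big(\|\dot y+\zeta\|^2-\|\zeta\|^2\big)\le\sigma\cdot\ddot y+\tfrac\eta4\|\sigma\|-cN^2.\tag{28}$$

We will use the implication
$$\dot V\le-cN^2+C\nu(N+\nu)\quad\Longrightarrow\quad N(t)\le C\max\{N(t_0)-c(t-t_0),\ \nu\}.\tag{29}$$
Indeed, the hypothesis gives $\dot V\le-cV^{2/3}+C\nu^2$. Thus $V^{1/3}$ decreases at a rate bounded away from zero whenever it exceeds a fixed multiple of $\nu$.

*c) Perturbations.* Under $(y,y')\mapsto(\lambda^2y,\lambda y')$, the maps $\sigma$ and $G=V^{2/3}\sigma$ are homogeneous of degrees 2 and 4. They are $C^1$ away from the origin. Their derivatives in $y$ and $y'$ are therefore $O(1)$ and $O(N)$ for $\sigma$, and $O(N^2)$ and $O(N^3)$ for $G$. If $N(\tilde Y-Y)=O(\nu)$, it follows that
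$$\|\sigma(\tilde Y)-\sigma(Y)\|\le C\nu(N(Y)+\nu),\qquad\|G(\tilde Y)-G(Y)\|\le C\nu(N(Y)+\nu)^3.\tag{30}$$

*d) Scale selection.* We always have $\|S_l^K[z_h]-z_1\|\le4K$. Suppose that $0<\nu\le1$ and $\|z_h-z\|\le Kh^l$ for all dyadic $h\in[\nu,1]$. Let $h_*<2\nu$ be the least such $h$. The terms of (15) with $h>h_*$ are not clipped, and together with $z_1$ they sum to $z_{h_*}$. The remaining terms have total norm at most $4Kh_*^l$. Hence
$$\|S_l^K[z_h]-z\|\le5K(2\nu)^l.\tag{31}$$

We also use Landau's inequality: on a half-line, $\|\dot z\|_\infty^2\le4\|z\|_\infty\|\ddot z\|_\infty$ whenever $\dot z$ is locally absolutely continuous and $z,\ddot z$ are bounded.

### B. Proof of Proposition 1

Form the attitude errors relative to $(R_a,\Omega_a)$ and let $y=Je_R$, so that $Y_a=(y,\dot y)$. While $d_a$ is small, $N(Y_a)$ and $d_a$ are bounded by constant multiples of each other. In that region, $E=I+O(d_a^2)$ and $\dot E=O(d_a)$.

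By (10), $\dot\Omega_a$ is bounded. Therefore
$$\dot e_\Omega=\dot\Omega-R^TR_a\dot\Omega_a+\hat e_\Omega R^TR_a\Omega_a=\dot\Omega-\dot\Omega_a+O(d_a).$$
The disturbance cancels between (2) and (10), which gives
$$\ddot y=M-M_a+O(d_a).\tag{32}$$
For small $d_a$, we can thus write $\ddot y=M-a$ with $a\in\mathcal M(\mathcal K)_{\eta/4}$.

Let $\sigma=\sigma(Y_a)$. Apply (27) with $\Sigma=(0,\sigma)$ and a point $u'\in\mathcal K$ whose moment is $a-\frac\eta4\sigma/\|\sigma\|$. Since $N(Y_c-Y_a)\le C\nu$, equations (28) and (30) give the hypothesis of (29). This proves (11) while $d_a$ remains small. If $d_a(t_0)$ and $\nu$ are small enough, (11) prevents the solution from leaving that region. ∎

### C. Proof of Proposition 2

*a) Rotational dynamics.* The gyroscopic term is orthogonal to $J\Omega$. In the first part of recovery, (6) and (27) give
$$\frac{d}{dt}\tfrac12\|J\Omega\|^2=J\Omega\cdot(M+\Delta_R)\le-\eta\|J\Omega\|+C\theta_0^8.$$
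For small $\theta_0$, this part ends within time $2\|J\Omega(0)\|/\eta$.

The motion (14) has $\Omega_c=O(T_a^{-1})$ and requires the moment $-\Delta_R+O(T_a^{-2})$. For large $T_a$, Proposition 1 applies with $R_a=R_c$ and gives $d_c\le C\theta_0$. Applying it again from a late time $t$, with $\nu^2=\epsilon(t)$, gives $\limsup d_c^2\le C\epsilon_\infty$.

*b) Translational dynamics.* On the $j$th period,
$$m\ddot e_x=F-f_0\bar b_j+X,\qquad X=f_0(\bar b_j-b_3).$$
The mean of $\|X\|$ over the period is at most $2f_0T_a/T+C\theta_0$.

Let $\bar X$ be the $L^2$ projection of $X$ onto the affine functions on that period. On $[0,1]$, the projection kernel is $1+3(2u-1)(2u'-1)$, which is bounded by 4. Hence $\|\bar X\|\le\eta/2$ for large $T$ and small $\theta_0$.

Solve $\ddot Z=X-\bar X$ with $Z(t_0)=\dot Z(t_0)=0$. By orthogonality, $Z$ and $\dot Z$ vanish at every $t_j$, so both are bounded. The variable $y=me_x-Z$ satisfies
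$$\ddot y=F+\bar X-f_0\bar b_j,\qquad\|F+\bar X\|\le f_0-\eta/2.$$

Write $\sigma=\sigma(y,\dot y)$ and let $\sigma_j$ be its value at $t_j$, so that $\sigma_j=\|\sigma_j\|\bar b_j$. Then $\sigma\cdot\bar b_j\ge\|\sigma\|-2\|\sigma-\sigma_j\|$. Since $\ddot y$ is bounded, $\|\sigma-\sigma_j\|\le C(1+N)$ on the period. Now (28) gives
$$\dot V\le-cN^2+C(1+N).$$
The remaining claims follow from (29) with $\nu=1$. ∎

### D. Proof of Proposition 3

We first bound the correction and prove (i). We then show that the estimator, the acquisition stage, and the tracking stage follow any sufficiently accurate comparison flight. The constants in a), c), d), e), and (41) do not depend on $\rho$ or on the parameters chosen after it.

*a) Position correction.* Let $\kappa=\gamma_-/\gamma_+$ and take $n\ge200/\kappa$. By (23), within slot $i$ the vector $\bar v-u_i$ is its initial value times a factor in $[0,1]$. At the end of the slot, this factor is at most $1-\kappa$.

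At the start of each half of the epoch, $\|\bar v-u_i\|\le A/L$. For the second half, this holds because $\bar v$ lies on the segment from $v_\tau$ to $-e_x(\tau)/L$. Consequently,
$$\|w^{(j)}\|\le CA/L^{2+j}\le C\rho,\qquad j=0,1,2,\tag{33}$$
and summing over the slots gives
$$\Big\|e_x(\tau)+\int_\tau^{\tau+2L}\bar v\Big\|\le\frac{2A}{n\kappa}\le\frac A{100},\qquad\|\bar v(\tau+2L)\|\le\frac{(1-\kappa)^nA}{L}\le\frac A{100L}.\tag{34}$$
Choose $\rho$ so that the last bound in (33) is at most $\eta/4$. Induction over the slots then justifies the use of $\gamma\in[\gamma_-,\gamma_+]$. Both $w$ and $\dot w$ vanish at the ends of each slot.

*b) Boundedness.* The signals $q,q'$ depend only on $F$. Between switching times, the closed loop is thus an ordinary differential equation, measurable in time and locally Lipschitz in the state. Bounded inputs exclude finite escape. Each recovery lasts at least $T$, and each completed epoch lasts at least $2\epsilon(\tau)$. Hence switching times do not accumulate.

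By Proposition 2, every recovery ends. During acquisition and tracking, $N(e_x,e_v)\le r_2$. In those stages we also have $\|\Omega\|\le C$: acquisition has bounded duration and $\|J\Omega\|$ grows at a bounded rate, while the third test in (24) bounds $\Omega$ during tracking. Every recovery after the first therefore starts in a fixed bounded set. Proposition 2 now gives (i).

If $\mathcal E^*+\epsilon_\infty\ge\theta_0^8$, then (25) follows from (i). Otherwise, fix any $\nu\le\theta_0^2$ with $\nu^4>\mathcal E^*+\epsilon_\infty$. Choose $t_\nu$ such that
$$\|e_x^*\|\le\nu^4,\qquad|b_2^*\cdot b_{1_d}|\le\nu^2,\qquad\epsilon\le\nu^4\qquad\text{for }t\ge t_\nu-1.$$
It suffices to bound the left side of (25) by $C\nu^4$. In c)–f), we consider times $t\ge t_\nu$.

*c) Estimation errors.* By (12), $\ddot e_x^*$ and $\ddot R^*$ are bounded. The matrix $Q=\mathcal R(b_3^*)^TR^*$ is a rotation about $e_3$ through an angle of at most $\nu^2/\eta$, and $\ddot Q$ is bounded. Landau's inequality gives
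$$\dot e_x^*=O(\nu^2),\qquad Q-I=O(\nu^2),\qquad\dot Q=O(\nu).\tag{35}$$

Let $h\in[\nu,1]$, and insert $F=f^*b_3^*+m\ddot e_x^*$ into $F_j$. After two integrations by parts, the second term contributes $O(\nu^4/h^2)=O(h^2)$. Expanding $b_3^*$ about $t$ gives
$$F_j=\mu_jb_3^*-h\mu_{j+1}\dot b_3^*+O(h^2),\qquad\mu_j=\int_0^1u^j\beta(u)f^*(t-hu)\,du.$$
Since $b_3^*\perp\dot b_3^*$, we have $\|F_j\|=\mu_j+O(h^2)$. The probability density $\beta$ has variance $1/28$, so
$$D^*:=\mu_0\mu_2-\mu_1^2=\tfrac12\iint(u-u')^2\beta(u)\beta(u')f^*(t-hu)f^*(t-hu')\,du\,du'\ge\underline f^2/28.$$

Thus $D=D^*+O(h^2)$. The two numerators in (16) are $D^*b_3^*+O(h^2)$ and $hD^*\dot b_3^*+O(h^2)$. It follows that $q_h=b_3^*+O(h^2)$ and $q_h'=\dot b_3^*+O(h)$. Take $K_1$ larger than these two implicit constants. Then (31) gives
$$q=b_3^*+O(\nu^2),\qquad q'=\dot b_3^*+O(\nu).\tag{36}$$
Together with (35), this shows that $N(R_e-R^*,\Omega_e-\Omega^*)=O(\nu)$. Since $\|b_3^*\times b_{1_d}\|\ge\eta$, the second test in (24) is not triggered when $\theta_0$ is small.

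*d) Acquisition.* Suppose that an acquisition starts at $t'\ge t_\nu$. In its first half, use the motion with $\Omega_a=\chi\Omega^*$ and $R_a(t')=R_c(t')$. Its required moment is
$$M_a=\chi M^*+(1-\chi)\big(-\Delta_R-\chi\,\Omega^*\times J\Omega^*\big)+\dot\chi J\Omega^*.$$
By (12), the first two terms form a convex combination of points in $\mathcal M(\mathcal U)_\eta$. The last term is $O(1/T_a)$, so (10) holds for large $T_a$. Also, $\Omega_c-\Omega_a=O(\nu)$ and
$$\|R_c-R_a\|\le\int_{t'}^t\|\Omega_c-\Omega_a\|=O(\nu).$$
As $\sqrt\nu\le\theta_0$, Proposition 1 applies with accuracy $O(\theta_0)$.

In the second half, define $(R_a,\Omega_a)$ by (18) with $(R^*,\Omega^*)$ in place of $(R_e,\Omega_e)$. This pair obeys the kinematic equation and has $M_a=M^*+O(1/T_a)$. The pair $(R_c,\Omega_c)$ is continuous at $t''$, so Proposition 1 applies again. Unless the first test in (24) intervenes, acquisition ends with
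$$N(R-R^*,\Omega-\Omega^*)\le C\theta_0.\tag{37}$$

*e) Lyapunov function for thrust and attitude.* During tracking, define
$$R_a=\mathcal R(b_3^*+w)\,Q,\qquad\hat\Omega_a=R_a^T\dot R_a,\qquad z=s+m\,b_3\cdot e_x^*.$$
The matrix $R_a$ is a smooth function of $(R^*,b_{1_d},w)$ and equals $R^*$ at $w=0$. Hence (33) gives $M_a=M^*+O(\rho)$. By (35) and (36),
$$N(R_c-R_a,\Omega_c-\Omega_a)=O(\nu),\qquad N(s-z,\dot s-\dot z)=O(\nu^2).\tag{38}$$
Write $Y_a=(y,\dot y)$, $N_a=N(Y_a)$, and $N_z=N(z,\dot z)$. While tracking continues, (24) and (38) give $d_a,N_a,N_z=O(\theta+\nu)$.

When $z$ is differentiated twice, the terms containing $\ddot e_x^*$ cancel. Since $\dot b_3$ and $\ddot b_3$ are bounded,
$$\ddot z=\gamma-f^*\,b_3\cdot b_3^*+O(\nu^2).\tag{39}$$
Also, $\|b_3-b_3^*\|\le d_a^2+2\|w\|$ and $\gamma=f+O(\rho+\nu^2)$. Combining these facts with (32),
$$(\ddot z,\ddot y)=(f,M)-a,\qquad a=(f^*,M^*)+O(\rho+\theta+\nu).$$
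For small $\rho,\theta,\theta_0$, we have $a\in\mathcal U_{\eta/2}$.

Consider
$$\mathcal V=V(z,\dot z)+\tfrac35V(Y_a)^{5/3},\qquad\Sigma=\big(\sigma(z,\dot z),G(Y_a)\big).$$
By (28),
$$\dot{\mathcal V}\le\Sigma\cdot\big((f,M)-a\big)+\tfrac\eta2\|\Sigma\|-c(N_z^2+N_a^4).$$
Apply (27) with $u'=a-\frac\eta2\Sigma/\|\Sigma\|$. By (30) and (38), the first two terms sum to at most $C\nu^2(N_z+\nu^2)+C\nu(N_a+\nu)^3$. Young's inequality yields
$$\dot{\mathcal V}\le-c(N_z^2+N_a^4)+C\nu^4\le-c\,\mathcal V^{4/5}+C\nu^4.\tag{40}$$
The last step uses $\mathcal V\le C(N_z^3+N_a^5)$ and the boundedness of $N_z$. Thus $\mathcal V^{1/5}$ decreases at a fixed rate until it is $O(\nu)$. After a bounded time, $N_a=O(\nu)$.

From then on, the moment component of the argument of $\Pi_{\mathcal U}$ in (21) is $O(\nu^4)$. We may therefore repeat the calculation with $\Sigma=(\sigma(z,\dot z),0)$, obtaining
$$\frac d{dt}V(z,\dot z)\le-cN_z^2+C\nu^2(N_z+\nu^2).$$
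By (29), $N_z=O(\nu^2)$ after a further bounded time. We call the stage *settled* from that time on.

*f) Translational error dynamics.* In a settled stage, let $p=e_x-e_x^*+zb_3^*/m$. Then $p=e_x+O(\nu^4)$ and $\dot p=e_v+O(\nu^2)$.

Since $R-R_c=O(\nu^2)$, equations (19), (20), and (36) give $fb_3=\gamma(b_3^*+w)+O(\nu^2)$. Moreover, $1-b_3\cdot b_3^*=O(\nu^4+\|w\|^2)$. Using (39),
$$m\ddot p=f^*b_3^*-fb_3+\ddot z\,b_3^*+O(\nu^2)=-\gamma w+O(\nu^2+\|w\|^2).\tag{41}$$

Let an epoch start at $\tau$, at least one time unit after settling. Since $w(\tau)=\dot w(\tau)=0$ and $\|\ddot w\|\le1$, we have $\|w\|\le h^2$ on $[\tau-h,\tau]$. For $h\in[\nu,1]$, equation (41) then gives
$$\frac{e_x(\tau)-e_x(\tau-h)}h=\dot p(\tau)+O(h^3).$$
Take $K_2$ larger than this implicit constant. By (31), $v_\tau=\dot p(\tau)+O(\nu^3)$.

Now integrate (41) over the epoch and compare with (34). By (33), $\|w\|^2\le C\rho A/L^2$. For small $\rho$, this term contributes at most $A/100$ to the position and $A/(100L)$ to the velocity. At $\tau'=\tau+2L$, we obtain
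$$\|e_x(\tau')\|\le\frac{\rho\phi(L)}{50}+C\nu^2(L+\nu)^2,\qquad\|v_{\tau'}\|\le\frac{\rho\phi(L)}{50L}+C\nu^2(L+\nu).$$

Let $L'=\max\{L/2,\Lambda\nu\}$, where $\Lambda\ge1$. Then $\phi(L)\le16\phi(L')$ and $\phi(L)/L\le8\phi(L')/L'$. Also, $\nu^2L'^2\le\max\{\nu^2,\Lambda^{-2}\}\phi(L')$. Hence
$$\|e_x(\tau')\|+L'\|v_{\tau'}\|\le\Big(\tfrac{24}{50}\rho+C\max\{\nu^2,\Lambda^{-2}\}\Big)\phi(L')\le\rho\phi(L')$$
for a large constant $\Lambda$ and small $\theta_0$. Since $L'\ge\nu\ge\epsilon$, the next epoch has
$$L_{\mathrm{next}}\le\max\{L/2,\Lambda\nu\}.\tag{42}$$
The same integration shows that, throughout the current epoch,
$$\|e_x\|\le C\big(\phi(L)+\nu^2(L+\nu)^2\big),\qquad\|e_v\|\le C\big(\phi(L)/L+\nu^2(1+L)\big).\tag{43}$$

*g) Ultimate bound.* We claim that no test in (24) is triggered after an acquisition that starts later than $t_\nu$. The second test was excluded in c).

For the third test, tracking begins with $w=\dot w=0$ and $s=\dot s=0$. By (37) and (38), $\mathcal V\le C\theta_0^5$ at that time, and (40) preserves a bound of this form. Thus $d_c+N(s,\dot s)\le C\theta_0<\theta$.

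For the first test, acquisition starts with $N(e_x,e_v)\le r_1$. Acquisition, settling, and one additional time unit take a bounded time, and $\ddot e_x$ is bounded. The epoch then in progress has bounded length, by (22) and $\|v_\tau\|\le\|e_v(\tau)\|+C$. All subsequent epochs obey (42) and (43). Hence $N(e_x,e_v)$ is bounded by a constant independent of $r_2$. Choosing $r_2$ larger than that constant proves the claim.

Every recovery ends and switching times do not accumulate. By the claim, some tracking stage therefore lasts forever. Parts e) and f) apply to it, even if it began before $t_\nu$. By (42), eventually $L\le\Lambda\nu$. Then (43) and (33) give
$$e_x=O(\nu^4),\qquad e_v=O(\nu^2),\qquad w=O(\nu^2),\qquad\dot w=O(\nu).$$
Finally, $d_a=O(\nu)$, $R_a-R^*=O(\|w\|)$, and $\Omega_a-\Omega^*=O(\|w\|+\|\dot w\|)$. The left side of (25) is thus at most $C\nu^4$. Letting $\nu^4$ decrease to $\mathcal E^*+\epsilon_\infty$ completes the proof. ∎

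### E. Proof of Proposition 4

*a) Upper bound.* We construct a comparison flight by the classical method of smoothing with a kernel. Choose an even $\psi\in C_c^\infty(-1,1)$ with $\int\psi=1$ and $\int r^2\psi(r)\,dr=0$. Define
$$P(r)=\tfrac12|r|-\tfrac12\int|r-u|\psi(u)\,du.$$
This function is even and supported in $[-1,1]$. Its second derivative is the unit point mass at zero minus $\psi$, and $\int P=-\frac12\int r^2\psi=0$.

Write $\psi_h(r)=\psi(r/h)/h$, and similarly for $P_h$. For $t\ge h$, set
$$\bar\Delta=\psi_h*\Delta,\qquad me_x^*=h^2P_h*\Delta,$$
so that $m\ddot e_x^*=\Delta-\bar\Delta$. Both $P$ and $\psi''$ are even and have integral zero. Their convolutions with $\Delta$ are therefore integrals of the second differences in (26), which gives
$$\bar\Delta=O(\delta),\qquad\ddot{\bar\Delta}=O(\delta h^{\alpha-2}),\qquad e_x^*=O(\delta h^{2+\alpha}).$$

Take $h=(\Lambda\delta)^{1/(2-\alpha)}$. Choosing $\Lambda$ large and then $\delta$ small makes $\bar\Delta$ and its first two derivatives as small as required, by Landau's inequality. Set
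$$x^*=x_d+e_x^*,\qquad f^*=\|F^\circ+\bar\Delta\|,\qquad R^*=\mathcal R(F^\circ+\bar\Delta),$$
and define $M^*$ by (2). This solves (1)–(2) with zero heading error. Its attitude, angular velocity, and inputs are uniformly close to those of the nominal flight, which has margin $2\eta$. It is therefore a comparison flight with margin $\eta$ and $\mathcal E^*\le C\delta^{4/(2-\alpha)}$. Proposition 3 gives (i).

*b) Lower bound.* For a constant $\Lambda$ to be chosen and small $h$, let
$$\Delta(t)=\Lambda h^2\cos(2\pi t/h)\,b_1^\circ(t).$$
Its second differences are at most $C\Lambda\min\{h^2,r^2\}\le C\Lambda h^{2-\alpha}r^\alpha$. Hence $\Delta\in\mathcal D_\alpha(\delta)$ for $h=c(\delta/\Lambda)^{1/(2-\alpha)}$.

Consider a solution as in (ii). At late times, $\dot b_3$ and $\ddot b_3$ are bounded in terms of $W$ and the data. Suppose that $\|e_x\|\le h^4$ on a late interval $[t_0,t_0+h]$, where $t_0/h$ is an integer. From (4),
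$$b_3\times F^\circ+b_3\times\Delta=m\,b_3\times\ddot e_x.\tag{44}$$
Evaluate (44) at $t_0+hu$ and integrate against a fixed $\varphi\in C_c^\infty(0,1)$. After two integrations by parts, the right side is $O(h^2)$.

First take $\int\varphi=1$. This gives $(b_3\times F^\circ)(t_0)=O(h+\Lambda h^2)$. Since $\|F^\circ\|\ge\underline f$ and $b_1^\circ\perp F^\circ$, we obtain $\|(b_3\times b_1^\circ)(t_0)\|\ge3/4$ for small $h$.

Next take $\varphi$ orthogonal to $1$ and $u$, with $\int\varphi(u)\cos(2\pi u)\,du=1$. The first term of (44) contributes $O(h^2)$, because its second derivative is bounded. The second term contributes a vector of norm at least $\Lambda h^2/2$ for small $h$. Therefore $\Lambda\le C$, with $C$ independent of $\Lambda$.

Fixing a larger $\Lambda$ gives a contradiction. Hence $\limsup\|e_x\|\ge h^4=c\,\delta^{4/(2-\alpha)}$. ∎

## REFERENCES

[1] T. Lee, M. Leok, and N. H. McClamroch, "Nonlinear robust tracking control of a quadrotor UAV on SE(3)," arXiv:1109.4457, 2011.

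[2] F. Goodarzi, D. Lee, and T. Lee, "Geometric nonlinear PID control of a quadrotor UAV on SE(3)," arXiv:1304.6765, 2013.

[3] N. Wang, R. Hamrah, A. K. Sanyal, and M. N. Glauser, "Geometric active disturbance rejection control of rotorcraft on SE(3) with fast finite-time stability," arXiv:2306.08090, 2023.

[4] D. Lapandić, C. K. Verginis, D. V. Dimarogonas, and B. Wahlberg, "Robust trajectory tracking for underactuated quadrotors with prescribed performance," arXiv:2206.06275, 2022.

[5] I. Willebeek-LeMair and C. Woolsey, "Practical complete tracking through gimbaled unidirectional actuation with application to multirotor UAVs," arXiv:2610.31962, 2026.

[6] P. Casau, R. G. Sanfelice, R. Cunha, D. Cabecinhas, and C. Silvestre, "Robust global trajectory tracking for a class of underactuated vehicles," *Automatica*, vol. 58, 2015.

[7] R. Naldi, M. Furci, R. G. Sanfelice, and L. Marconi, "Robust global trajectory tracking for underactuated VTOL aerial vehicles using inner-outer loop control paradigms," *IEEE Transactions on Automatic Control*, vol. 62, 2017.

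[8] L. Martins, C. Cardeira, and P. Oliveira, "Robust global position and heading tracking on SE(3) via saturated hybrid feedback," arXiv:2603.18069, 2026.

[9] Y. Chitour, M. Harmouche, and S. Laghrouche, "$L_p$-stabilization of integrator chains subject to input saturation using Lyapunov-based homogeneous design," arXiv:1411.6262, 2014.

[10] G. Goel and B. Hassibi, "Competitive control," arXiv:2107.13657, 2021.

[11] O. Sabag, S. Lale, and B. Hassibi, "Optimal competitive-ratio control," arXiv:2206.01782, 2022.

[12] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Communications of the ACM*, vol. 28, 1985.

[13] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[14] A. Levant, "Higher-order sliding modes, differentiation and output-feedback control," *International Journal of Control*, vol. 76, 2003.

[15] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, vol. 35, 1990.
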